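\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\KL}{\mathrm{KL}}
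\newcommand{\Pred}{\mathsf{Pred}}
\newcommand{\Center}{\mathsf{Center}}
\newcommand{\Step}{\mathsf{Step}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{Any certification algorithm yields an estimator\\ robust against oblivious and adversarial outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a structured signal $X^*\in\R^m$ from $X^*+\bm N$, where the noise is symmetric, each of its entries is bounded only with a small probability $\alpha$, and an adversary then overwrites some of the observations. D'Orsi, Nasser, Novikov and Steurer showed that a sum-of-squares certificate of a bound $\gamma$ on the Gaussian complexity of the signal set gives an efficient estimator with squared error $O(\gamma/\alpha)$.

We show that sum-of-squares is not needed. Any algorithm that certifies such a bound can be turned, with polynomially many black-box calls, into an estimator with the same error that tolerates more corruptions. The reduction uses no convex relaxation and no description of the signal set, and it allows dependent noise. It also accepts localized certificates, and then gives fast rates. When the certificate is a sum-of-squares proof, a second estimator achieves fast rates together with the optimal dependence on the number of corruptions.

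For tensor PCA of fixed order $p$ at signal strength $\Theta(n^{p/4}/\alpha)$, we reduce the squared error from a small constant to $O(n^{1-p/2})$. For flat spikes we raise the number of tolerated corruptions from $\tilde\Theta(n^{p/2})$ to $\Theta(n^{3p/4})$, which is optimal. For sparse PCA with sparsity and signal strength $k=\Theta(\sqrt n)$ and constant $\alpha$, we tolerate $\Omega(k^2)$ corruptions in polynomial time.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\R^m$ be a set of structured signals, for instance rank-one tensors or sparse rank-one matrices. We want to estimate an unknown $X^*\in\Omega$ from $\bm Y=X^*+\bm N$. In the model of \emph{oblivious outliers}, the entries of $\bm N$ are symmetric about zero and are small with probability at least $\alpha$. Here $\alpha$ may tend to zero, and no moment has to exist.

For regression and for low-rank matrices, minimizing the Huber loss works about as well in this model as least squares does under Gaussian noise \cite{dNS21,dLN21}. D'Orsi, Nasser, Novikov and Steurer \cite{dNNS23} proved a meta-theorem that covers general sets $\Omega$. Suppose that low-degree sum-of-squares proofs certify $\norm X_{\max}\le1$ and $\norm X\le r$ on $\Omega$, and certify that the Gaussian complexity of $\Omega$ is at most $\gamma$, where $\gamma\ge r\sqrt{\log m}$. Then the Huber estimator over the sum-of-squares relaxation has squared error $O(\gamma/\alpha)$, even if $\gamma^2/(r^2\log m)$ entries are corrupted adversarially.

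This leaves three questions. First, the estimator optimizes over a convex relaxation, and the proof covers that relaxation by a net. Is a relaxation really needed, or is it enough that the bound $\gamma$ can be certified by some algorithm? Second, as its authors point out, the theorem gives a slow rate: the squared error is linear in the noise level $1/\alpha$, whereas the analyses based on decomposable regularizers give a quadratic dependence and a smaller error. Are fast rates possible without decomposability? Third, how many corruptions can be tolerated?

We address all three. Our answer to the first two can be summarized as follows.

\begin{quote}
\emph{If some efficient algorithm certifies that least squares over $\Omega$ does not overfit Gaussian noise of standard deviation $(1+\sup_{X\in\Omega}\norm X_{\max})/\alpha$ or more, then an efficient estimator achieves the certified error under oblivious outliers and adversarial corruptions.}
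\end{quote}

\subsection{Results}\label{sec:results}

The following model contains that of \cite{dNNS23}, where the entries of the noise are independent.

\begin{model}[Oblivious and adversarial outliers]\label{model:main}
Let $b>0$, $\zeta\ge0$, $0<\alpha\le1$ and $X^*\in\Omega\subseteq[-b,b]^m$. Let $\bm Y=X^*+\bm N$. For each $i$, conditionally on $\bm N_1,\dots,\bm N_{i-1}$, the entry $\bm N_i$ is symmetric about zero and satisfies $\abs{\bm N_i}\le\zeta$ with probability at least $\alpha$. An adversary who knows $X^*$, $\bm N$ and the estimator (but not its random coins) replaces at most $\eps m$ entries of $\bm Y$ by arbitrary values. We observe the resulting vector $Z$ and know $b,\zeta,\alpha$. We write
\[
h=2b+\zeta\,,\qquad \sigma=h/\alpha\,.
\]
\end{model}

Our estimator accesses $\Omega$ only through an algorithm of the following kind.

\begin{definition}[Certifier]\label{def:certifier}
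Let $\bm W$ be either a standard Gaussian vector in $\R^m$ or a uniform element of $\{\pm1\}^m$. A \emph{certifier} for $\Omega$ is an algorithm that, for every $c\in[-b,b]^m$, $\tau>0$ and $W$ in the support of $\bm W$, computes a number
\begin{equation}\label{eq:sound}
\cA(c,\tau,W)\ \ge\ \sup_{X\in\Omega}\Big(2\tau\iprod{X-c,W}-\norm{X-c}^2\Big)\,.
\end{equation}
It has \emph{risk} $R$ if $\E\,\cA(c,\tau,\bm W)\le R(\tau)$ for all $c$ and $\tau$. We always take $R(\tau)$ nondecreasing and $R(\tau)/\tau^2$ nonincreasing.
\end{definition}

For $y=c+\tau W$, the expression in \eqref{eq:sound} equals $\norm{y-c}^2-\norm{y-X}^2$. So the certifier bounds how much better than $c$ a point of $\Omega$ can fit a noisy copy of $c$. Here are two examples.

\begin{enumerate}
\item[(a)] Suppose that an algorithm computes $B(W)\ge\sup_{X\in\Omega}\iprod{X,W}$ with $\E B(\bm W)\le\gamma$. Then $2\tau(B(W)-\iprod{c,W})$ is a certifier with risk $R(\tau)=2\tau\gamma$. The hypothesis of \cite{dNNS23} is the case in which $B$ is the value of a sum-of-squares relaxation.
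\item[(b)] Let $\Omega$ consist of $n\times n$ matrices of rank at most $k$, and let $c'$ be a best rank-$k$ approximation of $c$. For $X\in\Omega$ the matrix $X-c'$ has rank at most $2k$ and norm at most $2\norm{X-c}$. Hence $2\tau\iprod{c'-c,W}+8k\tau^2\norm W_{\rm op}^2$ is a certifier, with risk $R(\tau)=O(\tau^2kn)$.
\end{enumerate}

\begin{theorem}[Black-box meta-theorem]\label{thm:main}
Consider Model~\ref{model:main} and let $\cA$ be a certifier for $\Omega$ with risk $R$. Let $0<\delta\le1/2$, and let $J$ be an integer with $0\le J\le\log_2(\sigma/b)$. There is a randomized algorithm that uses $\mathrm{poly}(m,J,\log(1/\delta))$ arithmetic operations and calls to $\cA$, and with probability at least $1-\delta$ outputs $\hat X$ with
\[
\norm{\hat X-X^*}^2\le O\Big(R\big((J+1)\sigma\big)+2^{-J}\sigma^2\eps m+\sigma^2\log(1/\delta)\Big)\,.
\]
\end{theorem}

The case $J=0$ with example (a) already contains the guarantee of \cite[Theorems 1.1 and 4.1]{dNNS23}. Indeed, if $\Omega$ lies in the ball of radius $r$, project $\hat X$ onto that ball and use $\min\{r^2,\sigma^2t\}\le\sigma r\sqrt t$. The squared error is then $O(\sigma(\gamma+r\sqrt{\log(1/\delta)}))$ whenever $\eps m\le\gamma^2/r^2$. With example (b), the same theorem gives the fast rate $O(\sigma^2kn)$ of \cite{dLN21}, without any regularizer.

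Each increment of $J$ halves the cost of the corruptions, down to $O(b\sigma\eps m)$ for the largest $J$. This value is optimal (Section~\ref{sec:lower}). The price is a factor $O(\log(\sigma/b))$ in the argument of $R$, and we do not know whether it is necessary for arbitrary certifiers. For sum-of-squares certificates we remove it. In that case a certificate is needed only at one noise level and only at $c=X^*$.

\begin{theorem}[Sharp SoS meta-theorem, informal]\label{thm:sos-informal}
Consider Model~\ref{model:main}, with $\Omega$ defined by $m^{O(1)}$ polynomial constraints. Let $\tau=C\sigma$ for a large enough absolute constant $C$. Suppose that degree-$\ell$ sum-of-squares proofs certify
\[
\E_{\bm W\sim N(0,\mathrm{Id}_m)}\ \sup_{X\in\Omega}\Big(2\tau\iprod{X-X^*,\bm W}-\norm{X-X^*}^2\Big)\le R\,.
\]
Then in time $m^{O(\ell)}$ one can compute $\hat X$ such that, with probability at least $1-\delta$,
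\[
\norm{\hat X-X^*}^2\le O\big(R+b\sigma\eps m+\sigma^2\log(1/\delta)\big)\,.
\]
\end{theorem}

Theorem~\ref{thm:sos} is the formal version. The table compares the results in the setting of \cite{dNNS23}: $b=\zeta=1$, only the bound $\gamma$ is known, and $\gamma/\alpha\le r^2$ (otherwise the zero estimator is good enough).

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
 & certificate & squared error & number of corruptions\\\hline
\cite{dNNS23} & sum-of-squares & $\gamma/\alpha$ & $\gamma^2/(r^2\log m)\le\alpha\gamma/\log m$\\
Theorem~\ref{thm:main}, $J=0$ & any & $\gamma/\alpha$ & $\alpha\gamma$\\
Theorem~\ref{thm:main}, largest $J$ & any & $(\gamma/\alpha)\log(2/\alpha)$ & $\gamma\log(2/\alpha)$\\
Theorem~\ref{thm:sos-informal} & sum-of-squares & $\gamma/\alpha$ & $\gamma$
\end{tabular}
\end{center}

We now turn to the two problems studied in \cite{dNNS23}.

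\paragraph{Tensor principal component analysis.}
Here $m=n^p$. Constants with a subscript $p$ may depend on the order $p$, which we treat as fixed.

\begin{theorem}[Robust tensor PCA]\label{thm:tensor}
Let $n,p\ge2$. Consider Model~\ref{model:main} with $\zeta=1$ and $X^*=\lambda v^{\otimes p}$, where $v\in\R^n$ is a unit vector with $\norm v_{\max}\le\beta$. Thus $b=\lambda\beta^p$ and $\sigma=(1+2b)/\alpha$. If $\lambda\ge C_p\,\sigma n^{p/4}$, then, given $Z,\lambda,\beta,\alpha$, one can compute in time $n^{O(p)}$ a unit vector $\hat v$ such that, with probability at least $1-2^{-n}$,
\[
1-\iprod{v,\hat v}^2\le O_p\left(\frac{\sigma^2n+b\sigma\eps n^p}{\lambda^2}\right).
\]
\end{theorem}

The hypothesis amounts to $\lambda\gtrsim_p n^{p/4}/\alpha$ and $\beta\lesssim_p\alpha^{1/p}n^{-1/4}$. These are the conditions of \cite{dNNS23} for even $p$; for odd $p$ their conditions contain additional logarithmic factors. Their bound on the relative squared error is $\tilde O(\sigma n^{p/4}/\lambda)$, which is constant at the threshold. Without corruptions ours is $O_p(n^{1-p/2})$ there.

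Suppose next that $v$ is flat, $\beta=O(n^{-1/2})$, and that $\lambda=\Theta_p(n^{p/4}/\alpha)$ and $b\le1$. Then we obtain correlation $0.99$ with $\Omega_p(n^{3p/4})$ corrupted entries, compared with $\tilde\Theta(n^{p/2})$ in \cite{dNNS23}. For $\alpha\le1/2$ no estimator tolerates a larger order (Section~\ref{sec:lower}).

\paragraph{Sparse principal component analysis.}
For this problem we apply Theorem~\ref{thm:main} to a certifier that uses only enumeration, thresholding and singular values.

\begin{theorem}[Robust sparse PCA]\label{thm:sparse}
There is an absolute constant $C$ with the following property. Let $n\ge2$ and consider Model~\ref{model:main} with $\zeta=1$ and $X^*=\lambda vv^\top$, where $v\in\R^n$ is a $k$-sparse unit vector with $\norm v_{\max}\le100/\sqrt k$. Suppose that $\lambda\ge k\ge C\alpha^{-3}\log n$ and $\eps n^2\le\alpha^2k^2/C$. Then, given $Z,\lambda,k,\alpha$, one can compute in time
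\[
n^{O\left(\alpha^{-2}\log\left(2+n/(\alpha k)^2\right)\right)}
\]
a unit vector $\hat v$ such that $\abs{\iprod{v,\hat v}}\ge0.99$ with probability at least $1-n^{-100}$.
\end{theorem}

Take $\alpha$ constant. The algorithm of \cite{dNNS23} runs in time $n^{O(\log n)}$ and tolerates $\Theta(k^2/\log n)$ corruptions. Novikov \cite{Nov23} improved the running time to $n^{O(\log(2+n/k^2))}$, in a theorem that has no corrupted entries. Theorem~\ref{thm:sparse} has his running time and tolerates $\Omega(k^2)$ corruptions. This order is optimal, since the signal has only $k^2$ nonzero entries.

\paragraph{Comparison with other work.}
Vadhan \cite{Vad17} and Kothari and Livni \cite{KL18} showed that refutation algorithms give learning algorithms. They work with independent examples, and the learner of \cite{KL18} draws polynomially more of them than the refuter needs. We observe each coordinate once, and may lose only a constant factor.

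Our starting point, Lemma~\ref{lem:pred}, adapts a known construction from online learning. The potential function is due to Cover \cite{Cov65}. The combination of random playout with randomized rounding of gradients is due to Cesa-Bianchi and Shamir \cite{CS11}, and the use of computable upper bounds as potentials appears in \cite{RSS12,RS15}. These works bound regret. A regret bound does not control the estimation error when the adversary sees all the noise in advance. Our new ingredients are a chain of coupled predictors, which deals with this, and a re-encoding step, which gives fast rates. Their analysis uses change of measure, as in PAC-Bayesian and information-theoretic chaining \cite{AB07,RZ16,AAV18}.

The supremum in \eqref{eq:sound} is an offset complexity in the sense of \cite{LRS15}; see also \cite{Cha14}. Localized analyses of the Huber estimator over convex classes are known, for example \cite{Chi19}. Theorem~\ref{thm:sos-informal} localizes in the pseudo-expected squared distance, which is what gives the term $\sigma^2n$ for tensors. Shen and Xia \cite{SX23} obtain optimal rates for robust tensor decomposition under moment and density assumptions on the noise, which we do not make.

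\section{Techniques}\label{sec:techniques}

This section is an informal overview. Take $h=1$ and $b$ of constant order, and let $\psi$ be the derivative of the Huber penalty. We begin with a certifier as in example (a).

\paragraph{From certification to prediction.}
Reveal a sign vector one entry at a time, and track the expected output of the certifier when the remaining entries are random. The increments of this process define predictions $p_i$, each made before the $i$-th sign $w_i$ is read, such that $\iprod{X^*-p,w}\lesssim\gamma$ for any choice of the signs. We give $w_i$ a mean proportional to $\psi(Z_i-p_i)$. If nothing is corrupted, then $p_i$ is fixed before $\bm N_i$ is drawn, and so $(X_i^*-p_i)\psi(Z_i-p_i)$ has conditional mean at least $\alpha(X_i^*-p_i)^2$. Hence $\E\norm{X^*-p}^2\lesssim\gamma/\alpha$. No net is involved.

\paragraph{Adversarial corruptions.}
The adversary can use early entries to tell the predictor about later noise. We know nothing about the certifier, so we cannot exclude that it acts on this message and overfits. But the signs are random, so each corrupted entry adds only $O(1)$ to the relative entropy between the actual run and an uncorrupted run. This costs $\eps m/\alpha^2$ in squared error, and gives the case $J=0$.

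To reduce this cost we run $J+1$ predictors. Only the first one reads the data. Consecutive predictors are pulled towards each other, and the strength of the pull is halved at each link. A predictor that feels only weak forces reads almost uniform signs, and so knows little about the noise. The predictions thus form a chain of coarser and coarser approximations, which takes the place of a sequence of nets. In the sum of the regret bounds the forces telescope to a positive quadratic term. This term pays for the correlation of each link with the noise.

\paragraph{Fast rates.}
A general certifier is more useful when its center $c$ is closer to $X^*$, so we iterate. The current estimate $x$ cannot serve as the next center, because it may carry much information about the noise. We therefore learn $x$ again from scratch, using weakly biased synthetic signs. The result is about as accurate as $x$. Its law has relative entropy $O(\alpha^2\norm{x-X^*}^2)$ with respect to a law that does not depend on the data. So information does not accumulate, and every round can reuse all of $Z$.

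\paragraph{Sum-of-squares.}
The Huber estimator of \cite{dNNS23} sees a pseudo-distribution only through its mean. We add the penalty $\frac\alpha8\pE\norm{X-x}^2$, where $x$ is the previous iterate. The penalty is linear in the pseudo-distribution and dominates its variance. It therefore pays for certificates whose error term is $\pE\norm{X-X^*}^2$, which can be much larger than $\norm{\pE X-X^*}^2$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean norm of a vector, matrix or tensor, $\norm\cdot_{\rm op}$ for the spectral norm, and $\odot$ for the entrywise product. Random inputs are in boldface; quantities computed by algorithms are not. The Gaussian complexity of $T\subset\R^m$ is $\cG(T)=\E\sup_{t\in T}\iprod{t,\bm W}$ for standard Gaussian $\bm W$. We count arithmetic operations and ignore bit complexity.

\paragraph{Huber loss.}
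The Huber penalty $f_h$ is defined by $f_h(0)=0$ and $f_h'(t)=\max\{-h,\min\{t,h\}\}$. We put $F_h(x)=\sum_if_h(x_i)$ and $\psi=f_1'$.

\begin{lemma}\label{lem:huber}
Let $2b+\zeta=1$, $t\in\R$, $\abs\Delta\le2b$ and $\theta=\mathbf 1_{[\abs t\le\zeta]}$. Then
\[
\Delta\,\psi(t+\Delta)\ge\Delta\,\psi(t)+\theta\Delta^2
\qquad\text{and}\qquad
f_1(t+\Delta)-f_1(t)\ge\Delta\,\psi(t)+\tfrac12\theta\Delta^2\,.
\]
\end{lemma}
\begin{proof}
If $\theta=0$, both claims follow from convexity. If $\theta=1$, then $t$ and $t+\Delta$ lie in $[-1,1]$ and both hold with equality.
\end{proof}

\paragraph{Probabilistic tools.}
We use the chain rule and the data processing inequality for the relative entropy $\KL$, and the following standard facts.

\begin{fact}[Change of measure]\label{fact:dv}
For probability measures $P,Q$ and bounded measurable $\phi$,
$\E_P\,\phi\le\KL(P\|Q)+\log\E_Q\,e^\phi$.
\end{fact}

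\begin{fact}\label{fact:signs}
If $P$ and $Q$ are laws on $\{\pm1\}$ with means $\mu$ and $\mu'$, then $\KL(P\|Q)\le\chi^2(P\|Q)=(\mu-\mu')^2/(1-\mu'^2)$.
\end{fact}

\begin{fact}[Talagrand's comparison; {\cite[Theorems 8.5.5 and 8.6.1]{Ver18}}]\label{fact:talagrand}
Let $T\subset\R^m$ be bounded with $0\in T$. Let $(\bm S(t))_{t\in T}$ be a centered process with continuous paths and $\bm S(0)=0$, such that $\Pr[\abs{\bm S(t)-\bm S(t')}>u\norm{t-t'}]\le2e^{-u^2/8}$ for all $t,t'\in T$ and $u\ge0$. Then for every $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{t\in T}\abs{\bm S(t)}\le C_0\Big(\cG(T)+u\sup_{t\in T}\norm t\Big)\,,
\]
where $C_0\ge1$ is an absolute constant.
\end{fact}

\begin{fact}[{\cite[Theorem 4.4.5]{Ver18}}]\label{fact:opnorm}
Let $\bm M$ be a $d\times d'$ matrix of independent standard Gaussians or independent uniform signs. Then $\norm{\bm M}_{\rm op}\le O(\sqrt{d+d'+u})$ with probability at least $1-2e^{-u}$. Consequently the $L^q$ norm of $\norm{\bm M}_{\rm op}$ is $O(\sqrt{d+d'+q})$.
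\end{fact}

\paragraph{Pseudo-expectations.}
A degree-$\ell$ pseudo-expectation is a linear functional $\pE$ on polynomials of degree at most $\ell$ with $\pE1=1$ and $\pE g^2\ge0$ whenever $\deg g\le\ell/2$. It satisfies the constraint $g=0$ if it vanishes on all multiples of $g$ of degree at most $\ell$. For vectors $g,g'$ of polynomials of degree at most $\ell/2$ we have the Cauchy--Schwarz inequality $\pE\iprod{g,g'}\le(\pE\norm g^2)^{1/2}(\pE\norm{g'}^2)^{1/2}$. For an explicitly bounded system of $m^{O(1)}$ constraints in $m^{O(1)}$ variables, convex optimization over the pseudo-expectations that satisfy it takes time $m^{O(\ell)}$. See \cite[Section 3]{dNNS23} for details.

\section{Meta-theorems}\label{sec:meta}

All statements are invariant under rescaling, so in the lemmas and proofs of this section we assume $h=1$. Then $2b\le1$ and $\sigma=1/\alpha\ge1$. We write
\[
\bm\xi_i=\psi(\bm N_i)\,,\qquad\bm\theta_i=\mathbf 1_{[\abs{\bm N_i}\le\zeta]}\,.
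\]
Given $\bm N_1,\dots,\bm N_{i-1}$, the variable $\bm\xi_i\in[-1,1]$ has mean zero and $\bm\theta_i$ has mean at least $\alpha$.

\subsection{Arbitrary certifiers}\label{sec:blackbox}

Here we prove Theorem~\ref{thm:main}. We first construct two subroutines.

\begin{lemma}[Prediction]\label{lem:pred}
Let $c\in[-b,b]^m$ and $\tau\ge1$. There is a randomized procedure $\Pred(c,\tau)$, making $O(m^5)$ calls to $\cA$, that for $i=1,\dots,m$ outputs $p_i\in[-b,b]$ and then reads a sign $w_i$. If the signs are generated by any process that does not see the future coins of the procedure, then for all $X\in\Omega$,
\[
\E\iprod{X-p,w}\le\frac{R(\tau)+\norm{X-c}^2}{\tau}+b\,.
\]
\end{lemma}
\begin{proof}
Replacing $\cA$ by $\min\{\cA,4\tau b\norm W_1\}$ preserves \eqref{eq:sound} and the risk. Together with \eqref{eq:sound}, this lets us assume $\abs{\cA(c,\tau,W)}\le4\tau b\norm W_1+4b^2m$. Let $\abs{\bm W}$ be the vector of absolute values of the entries of $\bm W$, and let $\rho=\E\abs{\bm W_1}\ge1/2$. For $y\in\{\pm1\}^m$ define
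\[
\Phi(y)=\iprod{c,y}+\frac1{2\tau\rho}\,\E\,\cA(c,\tau,y\odot\abs{\bm W})\,.
\]
If $\bm y$ is uniform, then $\bm y\odot\abs{\bm W}$ has the law of $\bm W$. Also $R\ge0$, as one sees by taking a center in $\Omega$. Therefore
\begin{equation}\label{eq:potential}
\Phi(y)\ge\iprod{X,y}-\norm{X-c}^2/\tau\quad\text{for all }y\,,\qquad\E\,\Phi(\bm y)\le R(\tau)/\tau\,.
\end{equation}
Let $a_i=\E[\bm y_i\,\Phi(y_1,\dots,y_{i-1},\bm y_i,\dots,\bm y_m)]$, a function of $y_1,\dots,y_{i-1}$. The terms $a_iy_i$ are the martingale differences of $\Phi$, so $\Phi(y)=\E\,\Phi(\bm y)+\sum_ia_iy_i$ for every $y$.

The procedure builds a sequence $y$. At step $i$, the number $a_i$ is the mean of a random variable that has second moment $O(b^2m^2)$ and can be sampled with one call to $\cA$. Averaging $O(m^4)$ fresh samples gives $\hat a_i$ with $\E\abs{\hat a_i-a_i}\le b/m$. If $\abs{\hat a_i}\le b$, output $p_i=\hat a_i$ and set $y_i=w_i$. Otherwise output $p_i=b\sign(\hat a_i)$ and set $y_i=-\sign(\hat a_i)$. In the second case $(X_i-\hat a_i)y_i=\abs{X_i-\hat a_i}\ge\abs{X_i-p_i}$. So in both cases $(X_i-p_i)w_i\le(X_i-\hat a_i)y_i$. Summing over $i$,
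\[
\iprod{X-p,w}\le\iprod{X,y}-\Phi(y)+\E\,\Phi(\bm y)+\sum_i\abs{\hat a_i-a_i}\,.
\]
Now apply \eqref{eq:potential} and take expectations.
\end{proof}

We will always draw $w_i$ after $p_i$ is known, with some conditional mean $\mu_i$. The left-hand side in Lemma~\ref{lem:pred} is then $\E\iprod{X-p,\mu}$.

\begin{lemma}[Re-encoding]\label{lem:center}
There is a randomized map $\Center$ from $[-b,b]^m$ to itself, computable with $\mathrm{poly}(m)$ calls to $\cA$, such that for all $x\in[-b,b]^m$ and $X^*\in\Omega$,
\begin{align}
\E\norm{\Center(x)-X^*}^2&\le2\norm{x-X^*}^2+O(R(\sigma)+\sigma)\,,\label{eq:center-error}\\
I(x):=\KL\big(\Center(x)\,\|\,\Center(X^*)\big)&\le\frac{\alpha^2}{288}\norm{x-X^*}^2\,.\label{eq:center-info}
\end{align}
\end{lemma}
\begin{proof}
Let $L=\lceil\log_2m\rceil$, $\kappa_\ell=2^{-\ell}\alpha/24$, $\tau_\ell=16/\kappa_\ell$ and $c^{L+1}=0$. For $\ell=L,\dots,0$, run $\Pred(c^{\ell+1},\tau_\ell)$ on signs with means $\kappa_\ell(x_i-p_i)$, and let $c^\ell$ be the vector of its predictions. Output $c^0$.

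Put $e_\ell=\E\norm{c^\ell-X^*}^2$. Since $2\iprod{X^*-p,x-p}\ge\norm{X^*-p}^2-\norm{x-X^*}^2$, Lemma~\ref{lem:pred} gives
\[
e_\ell\le\norm{x-X^*}^2+\tfrac18\big(R(\tau_\ell)+e_{\ell+1}\big)+2b/\kappa_\ell\,.
\]
We have $R(\tau_\ell)\le384^2\cdot4^\ell R(\sigma)$, $2b/\kappa_\ell\le24\cdot2^\ell\sigma$ and $e_{L+1}\le m$. When the recursion is unrolled, level $\ell$ gets weight $8^{-\ell}$. This proves \eqref{eq:center-error}.

Next compare the runs on $x$ and on $X^*$. Given the same history, the means of the $i$-th sign at level $\ell$ lie in $[-1/2,1/2]$ and differ by $\kappa_\ell(x_i-X_i^*)$. By Fact~\ref{fact:signs}, the chain rule and data processing,
$I(x)\le\frac43\sum_\ell\kappa_\ell^2\norm{x-X^*}^2\le2\kappa_0^2\norm{x-X^*}^2$.
This is \eqref{eq:center-info}.
\end{proof}

We can now describe one round of the estimator. Let
\[
s_j=2^{J+1-j}\alpha\quad(1\le j\le J+1)\,,\qquad\tau=2^{10}(J+1)\sigma\,.
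\]

\begin{algorithm}[$\Step(x,Z)$, for $x\in{[-b,b]^m}$]\label{alg:step}
Draw $c=\Center(x)$. Start $J+1$ copies of $\Pred(c,\tau)$ with independent coins, numbered $0,\dots,J$. For $i=1,\dots,m$:
\begin{enumerate}
\item Collect the predictions $p_i^0,\dots,p_i^J$, and put $u_i^j=p_i^{j-1}-p_i^j$ for $1\le j\le J$.
\item Put $g_i^0=\psi(Z_i-p_i^0)$, $g_i^j=s_ju_i^j$ for $1\le j\le J$, and $g_i^{J+1}=0$.
\item For each $j=0,\dots,J$ independently, give copy $j$ a sign with mean $(g_i^j-g_i^{j+1})/16$.
\end{enumerate}
Output $p^0$.
\end{algorithm}

Since $2^J\le\sigma/b$, we have $bs_1\le1$. Hence $\abs{g_i^j}\le2$, and all means lie in $[-1/4,1/4]$.

For the rest of this subsection, $\E$ without a subscript is the expectation over the coins of $\Step(x,Z)$, with $\bm N$, $Z$ and $x$ fixed. We call $Z$ \emph{admissible} if it differs from $\bm Y$ in at most $\eps m$ entries. Put
\[
\Delta=X^*-p^0\,,\qquad u^{J+1}=p^J-X^*\,,\qquad U=\sum_{j=1}^Js_j\,\E\norm{u^j}^2\,,
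\]
so that $-\Delta=u^1+\dots+u^{J+1}$.

For $0\le j\le J$, let the transcript $\cT_j$ consist of $c$ together with the internal coins and the input signs of the copies $j,\dots,J$. It determines $u^{j+1}$, and $\cT_0$ also determines $\Delta$. Let $P_j$ be the law of $\cT_j$. We compare it with a reference law $Q_j$:
\begin{itemize}
\item $Q_0$ is the law of $\cT_0$ in $\Step(X^*,\bm Y)$.
\item For $j\ge1$, under $Q_j$ the center is $\Center(X^*)$, the internal coins are drawn as usual, and the signs are uniform and independent of everything else.
\end{itemize}
No reference law depends on $x$ or $Z$, and only $Q_0$ depends on $\bm N$.

\begin{lemma}[Information bounds]\label{lem:info}
For all $x$, all admissible $Z$ and $1\le j\le J$,
\[
\KL(P_0\|Q_0)\le I(x)+\eps m\,,\qquad
\KL(P_j\|Q_j)\le I(x)+\frac1{64}\sum_{l=j}^Js_l^2\,\E\norm{u^l}^2\,.
\]
\end{lemma}
\begin{proof}
Given the same center and history, $\Step(x,Z)$ and $\Step(X^*,\bm Y)$ differ only in the signs given to copy $0$ at corrupted coordinates. By Fact~\ref{fact:signs}, each of these signs contributes less than $1$ in the chain rule. This proves the first bound.

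For the second, define a hybrid run. Its center is $\Center(X^*)$, its copies $l\ge j$ get fresh uniform signs, and its copies $l<j$ get signs as in Algorithm~\ref{alg:step} with data $Z$. In this run $\cT_j$ has law $Q_j$. By the chain rule and Fact~\ref{fact:signs}, the relative entropy of $P_0$ with respect to the hybrid law of $\cT_0$ is at most
\[
I(x)+\frac1{256}\sum_{l=j}^J\E\norm{g^l-g^{l+1}}^2\le I(x)+\frac1{64}\sum_{l=j}^J\E\norm{g^l}^2\,.
\]
The claim follows by data processing.
\end{proof}

The next two lemmas play the roles of the gradient bound and of local strong convexity in the usual analysis of the Huber estimator.

\begin{lemma}[Gradient bound]\label{lem:gradient}
With probability at least $1-\delta/4$ over $\bm N$, for all $x$ and all admissible $Z$,
\[
-\E\iprod{\Delta,\bm\xi}\le\frac\alpha4\E\norm\Delta^2+\frac58U+8\sigma I(x)+4\cdot2^{-J}\sigma\eps m+O(\sigma\log(1/\delta))\,.
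\]
\end{lemma}
\begin{proof}
For $1\le j\le J+1$ let $\phi_j=\frac{s_j}4\iprod{u^j,\bm\xi}-\frac{s_j^2}{32}\norm{u^j}^2$. Draw $\bm N$, and draw $\cT_{j-1}$ from $Q_{j-1}$ using randomness independent of $\bm N$. Once this randomness is fixed, $u_i^j$ is a function of $\bm N_1,\dots,\bm N_{i-1}$. For $j=1$ this holds because $\Step(X^*,\bm Y)$ makes its $i$-th predictions before it reads $\bm Y_i$. For $j\ge2$ there is no dependence on $\bm N$ at all. Applying Hoeffding's lemma to $\bm\xi_m,\dots,\bm\xi_1$ in turn gives $\E_{\bm N}\E_{Q_{j-1}}e^{\phi_j}\le1$.

Let $\delta_j=2^{j-J-4}\delta$, so that $\sum_j\delta_j\le\delta/4$. By Markov's inequality, with probability at least $1-\delta/4$ we have $\E_{Q_{j-1}}e^{\phi_j}\le1/\delta_j$ for all $j$. This event does not involve $x$ or $Z$. On it, Fact~\ref{fact:dv} gives
\begin{equation}\label{eq:link}
\E\iprod{u^j,\bm\xi}\le\frac{s_j}8\E\norm{u^j}^2+\frac4{s_j}\KL(P_{j-1}\|Q_{j-1})+\frac4{s_j}\log(1/\delta_j)\,.
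\end{equation}
We sum \eqref{eq:link} over $j=1,\dots,J+1$ and bound the three terms on the right separately.

Since $\sum_{j\le J}1/s_j\le1/\alpha$, the Cauchy--Schwarz inequality gives $\alpha\E\norm{u^1+\dots+u^J}^2\le U$. Hence $s_{J+1}\E\norm{u^{J+1}}^2\le2\alpha\E\norm\Delta^2+2U$, and the first terms sum to at most $\frac\alpha4\E\norm\Delta^2+\frac38U$.

Next, $\sum_{j\le J+1}1/s_j\le2\sigma$, and $\sum_{j\le l+1}1/s_j\le4/s_l$ for $1\le l\le J$. By Lemma~\ref{lem:info}, the second terms sum to at most
\[
8\sigma I(x)+\frac{4\eps m}{s_1}+\frac1{16}\sum_{l=1}^Js_l^2\,\E\norm{u^l}^2\sum_{j\le l+1}\frac1{s_j}
\ \le\ 8\sigma I(x)+4\cdot2^{-J}\sigma\eps m+\frac U4\,.
\]
The third terms sum to $4\sigma\sum_{i=0}^J2^{-i}\log(2^{i+3}/\delta)=O(\sigma\log(1/\delta))$.
\end{proof}

\begin{lemma}[Curvature bound]\label{lem:curvature}
With probability at least $1-\delta/4$ over $\bm N$, for all $x$ and all admissible $Z$,
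\[
\E\sum_i\bm\theta_i\Delta_i^2\ge\frac\alpha2\E\norm\Delta^2-4b^2\big(I(x)+\eps m+\log(4/\delta)\big)\,.
\]
\end{lemma}
\begin{proof}
Let $\phi=\sum_i(\alpha/2-\bm\theta_i)\Delta_i^2/(4b^2)$. For $t\in[0,1]$, the mean of $e^{-t\bm\theta_i}$ given $\bm N_1,\dots,\bm N_{i-1}$ is at most $1-\alpha(1-e^{-t})\le e^{-\alpha t/2}$. Under $Q_0$, the number $t=\Delta_i^2/(4b^2)\in[0,1]$ is determined by the coins and by $\bm N_1,\dots,\bm N_{i-1}$. Hence $\E_{\bm N}\E_{Q_0}e^\phi\le1$, and $\E_{Q_0}e^\phi\le4/\delta$ with probability at least $1-\delta/4$. On this event apply Fact~\ref{fact:dv} and Lemma~\ref{lem:info}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma=R((J+1)\sigma)+2^{-J}\sigma^2\eps m+\sigma^2\log(1/\delta)$. Fix a value of $\bm N$ for which the conclusions of Lemmas~\ref{lem:gradient} and~\ref{lem:curvature} hold; this has probability at least $1-\delta/2$. Fix an admissible $Z$. We claim that for every $x\in[-b,b]^m$,
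\begin{equation}\label{eq:contraction}
\E\norm{\Step(x,Z)-X^*}^2\le\tfrac14\norm{x-X^*}^2+O(\Gamma)\,.
\end{equation}

Summation by parts gives
\[
\sum_{j=0}^J\iprod{X^*-p^j,\,g^j-g^{j+1}}=\iprod{\Delta,g^0}+\sum_{j=1}^Js_j\norm{u^j}^2\,.
\]
Apply Lemma~\ref{lem:pred} to each copy, conditionally on $c$, and add the results. Since $16(J+1)/\tau=\alpha/64$ and $(J+1)b\le2^Jb\le\sigma$, we get
\begin{equation}\label{eq:upper}
\E\iprod{\Delta,g^0}+U\le\frac\alpha{64}\Big(R(\tau)+\E\norm{c-X^*}^2\Big)+16\sigma\,.
\end{equation}

At an uncorrupted coordinate $g_i^0=\psi(\bm N_i+\Delta_i)$. At a corrupted one, $\Delta_ig_i^0$ differs from $\Delta_i\psi(\bm N_i+\Delta_i)$ by at most $4b$. So Lemma~\ref{lem:huber} gives
\[
\iprod{\Delta,g^0}\ge\iprod{\Delta,\bm\xi}+\sum_i\bm\theta_i\Delta_i^2-4b\eps m\,.
\]
Take expectations and insert Lemmas~\ref{lem:gradient} and~\ref{lem:curvature}. Using $4b^2\le2b\le\sigma$ and $b\le2^{-J}\sigma$, we obtain
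\begin{equation}\label{eq:lower}
\E\iprod{\Delta,g^0}+U\ge\frac\alpha4\E\norm\Delta^2-9\sigma I(x)-10\cdot2^{-J}\sigma\eps m-O(\sigma\log(1/\delta))\,.
\end{equation}
Combine \eqref{eq:upper} with \eqref{eq:lower} and multiply by $4\sigma$. Since $R(\tau)\le2^{20}R((J+1)\sigma)$,
\[
\E\norm\Delta^2\le\tfrac1{16}\E\norm{c-X^*}^2+36\sigma^2I(x)+O(\Gamma)\,.
\]
By Lemma~\ref{lem:center}, each of the first two terms is at most $\frac18\norm{x-X^*}^2+O(\Gamma)$. This proves \eqref{eq:contraction}.

The estimator starts from $x^0=0$ and runs $T=\lceil\log_2m\rceil+1$ rounds. The iterate $x^{t+1}$ is the average of $O(m\log(mT/\delta))$ independent runs of $\Step(x^t,Z)$, and $\hat X=x^T$. By Hoeffding's inequality in each coordinate, with probability at least $1-\delta/2$ every $x^{t+1}$ is within distance $1$ of $\E\,\Step(x^t,Z)$. Then Jensen's inequality and \eqref{eq:contraction} give
\[
\norm{x^{t+1}-X^*}\le\tfrac12\norm{x^t-X^*}+O(\sqrt\Gamma)+1\,.
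\]
Since $\norm{X^*}\le\sqrt m$ and $\Gamma\ge\log2$, it follows that $\norm{\hat X-X^*}^2=O(\Gamma)$.
\end{proof}

\subsection{Sum-of-squares certificates}\label{sec:sos}

We represent a pseudo-expectation by the pair $(x,q)=(\pE X,\pE\norm X^2)$, and write
\[
D_c(x,q)=q-2\iprod{x,c}+\norm c^2=\norm{x-c}^2+\big(q-\norm x^2\big)\,.
\]
This equals $\pE\norm{X-c}^2$, and it is affine in $(x,q)$.

\begin{theorem}[Sharp SoS meta-theorem]\label{thm:sos}
Consider Model~\ref{model:main} and let $0<\delta\le1/2$. Let $\tilde\Omega$ be a compact convex set of pairs $(x,q)\in[-b,b]^m\times\R$ with $q\ge\norm x^2$, and assume that it contains $(X^*,\norm{X^*}^2)$. Let $\tau=32C_0\sigma$, with $C_0$ from Fact~\ref{fact:talagrand}, and suppose that for standard Gaussian $\bm W$,
\begin{equation}\label{eq:offset}
\E\sup_{(x,q)\in\tilde\Omega}\Big(2\tau\iprod{x-X^*,\bm W}-D_{X^*}(x,q)\Big)\le R\,.
\end{equation}
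Let $x^0=0$, and let $(x^{t+1},q^{t+1})$ minimize the convex function $F_h(Z-x)+\frac\alpha8D_{x^t}(x,q)$ over $\tilde\Omega$ up to an additive error $h^2$. Then with probability at least $1-\delta$, for all $t\ge\log_2m$,
\[
\norm{x^t-X^*}^2\le O\big(R+b\sigma\eps m+\sigma^2\log(1/\delta)\big)\,.
\]
\end{theorem}

Theorem~\ref{thm:sos-informal} is the case in which $\tilde\Omega$ comes from the degree-$\ell$ pseudo-expectations that satisfy the constraints of $\Omega$ and $\norm{\pE X}_{\max}\le b$. The theorem also covers the setting of \cite[Theorem 4.1]{dNNS23}, that is, any compact convex $K\subseteq[-b,b]^m$ with $X^*\in K$ and $\cG(K)\le\gamma$. For this take $\tilde\Omega=\{(x,q):x\in K,\ \norm x^2\le q\le mb^2\}$ and $R=2\tau\gamma$.

The proof rests on one uniform bound. Recall that we have rescaled to $h=1$.

\begin{lemma}\label{lem:uniform}
Let $R'=R+\tau^2\log(4/\delta)$. With probability at least $1-\delta$, all $(x,q)\in\tilde\Omega$ satisfy
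\[
F_1(\bm Y-x)-F_1(\bm Y-X^*)\ge\frac\alpha2\norm{x-X^*}^2-\frac\alpha8\big(D_{X^*}(x,q)+R'\big)\,.
\]
\end{lemma}
\begin{proof}
Let $\bm\alpha_i\ge\alpha$ be the mean of $\bm\theta_i$ given $\bm N_1,\dots,\bm N_{i-1}$. For $\Delta\in[-1,1]^m$ put
\[
\bm S(\Delta)=\sum_i\Big(\bm\xi_i\Delta_i+\tfrac12(\bm\theta_i-\bm\alpha_i)\Delta_i^2\Big)\,.
\]
By Lemma~\ref{lem:huber}, the left-hand side of the claim is at least $\frac\alpha2\norm{x-X^*}^2+\bm S(X^*-x)$. The increment $\bm S(\Delta)-\bm S(\Delta')$ is a sum of martingale differences bounded by $2\abs{\Delta_i-\Delta_i'}$. By Azuma's inequality, $\bm S$ satisfies the hypothesis of Fact~\ref{fact:talagrand}.

For $j\ge0$ let $T_j=\{X^*-x:(x,q)\in\tilde\Omega,\ D_{X^*}(x,q)\le2^jR'\}$. This set contains $0$, and its elements have norm at most $\sqrt{2^jR'}$. By \eqref{eq:offset} and the symmetry of $\bm W$,
\[
\cG(T_j)\le\frac{R+2^jR'}{2\tau}\le\frac{2^jR'}\tau\,.
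\]
Apply Fact~\ref{fact:talagrand} with $u=\sqrt{2^jR'}/\tau$. Outside an event of probability $\sum_{j\ge0}2(\delta/4)^{2^j}\le\delta$, we have $\sup_{T_j}\abs{\bm S}\le2C_02^jR'/\tau$ for all $j$. Given $(x,q)$, take the least $j\ge0$ with $D_{X^*}(x,q)\le2^jR'$. Then $2^jR'\le2(D_{X^*}(x,q)+R')$, and the claim follows from $4C_0/\tau=\alpha/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Work on the event of Lemma~\ref{lem:uniform}. Let $(x,q)=(x^{t+1},q^{t+1})$ and $V=q-\norm x^2$. Compare $(x,q)$ with $(X^*,\norm{X^*}^2)$ and use $D_{x^t}(x,q)\ge V$. This gives
\[
F_1(Z-x)-F_1(Z-X^*)+\frac\alpha8V\le\frac\alpha8\norm{x^t-X^*}^2+1\,.
\]
Since $f_1$ is $1$-Lipschitz, replacing $Z$ by $\bm Y$ changes the left-hand side by at most $4b\eps m$. Now apply Lemma~\ref{lem:uniform} with $D_{X^*}(x,q)=\norm{x-X^*}^2+V$. The terms with $V$ cancel, and we are left with
\[
\frac{3\alpha}8\norm{x^{t+1}-X^*}^2\le\frac\alpha8\norm{x^t-X^*}^2+\frac\alpha8R'+4b\eps m+1\,.
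\]
So $\norm{x^{t+1}-X^*}^2\le\frac13\norm{x^t-X^*}^2+O(R'+b\sigma\eps m)$. The theorem follows because $\norm{X^*}^2\le m$.
\end{proof}

\section{Applications}\label{sec:applications}

For each application it remains to supply a certificate.

\subsection{Tensor PCA}\label{sec:tensor}

We expand $x^{\otimes p}$ around $v$ and bound the terms of order two and higher with the spectral certificates of Hopkins, Shi and Steurer \cite{HSS15}. These terms are absorbed by the offset, so only the linear term contributes to the risk.

\begin{lemma}\label{lem:tensor}
Let $v\in\R^n$ be a unit vector and let $\bm W\in(\R^n)^{\otimes p}$ be standard Gaussian. There are nonnegative random variables $\bm A,\bm B$ with $\E\bm A^2\le p^2n$ and $(\E\bm B^{2n})^{1/(2n)}\le K_p\,n^{p/4}$, where $K_p$ depends only on $p$, such that the following holds. Every degree-$2p$ pseudo-expectation that satisfies $\norm x^2=1$ has $d:=1-\pE\iprod{x,v}^p\in[0,2]$ and
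\[
\pE\iprod{x^{\otimes p}-v^{\otimes p},\bm W}\le\bm A\sqrt d+\bm Bd\,.
\]
\end{lemma}
\begin{proof}
Let $a=\iprod{x,v}$ and $y=x-av$, so that $\norm y^2=1-a^2$ modulo the constraint. A polynomial in $a$ of degree at most $2p$ that is nonnegative on $[-1,1]$ can be written as $s_0+(1-a^2)s_1$, with sums of squares $s_0,s_1$ of degrees at most $2p$ and $2p-2$ (Markov--Luk\'acs; see \cite[Theorem 3.23]{Lau09}). It therefore has nonnegative pseudo-expectation. This gives $d\in[0,2]$. Moreover, for integers $i\ge0$ and $l\ge1$ with $i+l\le p$, we have $a^{2i}(1-a^2)^l\le1-a^2\le1-a^p$ on $[-1,1]$, and so
\begin{equation}\label{eq:moments}
\pE\,a^{2i}\norm y^{2l}\le d\,.
\end{equation}

For $S\subseteq[p]$, let $\bm W_S$ be the contraction of $\bm W$ with $v$ in all modes outside $S$. It is a standard Gaussian tensor of order $\abs S$. Expanding $(av+y)^{\otimes p}$,
\[
\pE\iprod{x^{\otimes p}-v^{\otimes p},\bm W}=-d\,\bm W_\emptyset+\sum_{S\ne\emptyset}E_S\,,\qquad E_S=\pE\,a^{p-\abs S}\iprod{y^{\otimes\abs S},\bm W_S}\,.
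\]
Let $j=\abs S$. In each of the following cases we use Cauchy--Schwarz and \eqref{eq:moments}.

If $j=1$, then $E_S\le\norm{\bm W_S}(\pE\,a^{2p-2}\norm y^2)^{1/2}\le\norm{\bm W_S}\sqrt d$.

If $j=2l$, let $\bm B_S$ be the spectral norm of $\bm W_S$ viewed as an $n^l\times n^l$ matrix. Then
\[
E_S\le\big(\pE\,a^{2(p-j)}\norm y^{2l}\big)^{1/2}\,\bm B_S\,\big(\pE\norm y^{2l}\big)^{1/2}\le\bm B_Sd\,.
\]

If $j=2l+1\ge3$, let $\bm M_1,\dots,\bm M_n$ be the slices of $\bm W_S$, viewed as $n^l\times n^l$ matrices. With $z=y^{\otimes l}$ we have $\iprod{y^{\otimes j},\bm W_S}=\sum_iy_i\,z^\top\bm M_iz$. Let $\bm H=\sum_i(\bm M_i\otimes\bm M_i-\E\,\bm M_i\otimes\bm M_i)$ and $\bm B_S=(n+\norm{\bm H}_{\rm op})^{1/2}$. Then
\[
\pE\sum_i(z^\top\bm M_iz)^2=\pE\Big[n\norm z^4+(z\otimes z)^\top\bm H(z\otimes z)\Big]\le\bm B_S^2\,\pE\norm y^{4l}\le\bm B_S^2d\,.
\]
Hence $E_S\le(\pE\,a^{2(p-j)}\norm y^2)^{1/2}\bm B_S\sqrt d\le\bm B_Sd$.

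Set $\bm A=\sum_{\abs S=1}\norm{\bm W_S}$ and $\bm B=\abs{\bm W_\emptyset}+\sum_{\abs S\ge2}\bm B_S$. Then $\E\bm A^2\le p^2n$. The $L^{2n}$ norm of $\bm W_\emptyset$ is $O(\sqrt n)$. That of $\bm B_S$ is $O(n^{\abs S/4})$, by Fact~\ref{fact:opnorm} for even $\abs S$ and by Lemma~\ref{lem:chaos} for odd $\abs S$. The triangle inequality gives the bound on $\bm B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Let $\tilde\Omega$ be the set of pairs $(\lambda\pE x^{\otimes p},\lambda^2)$, where $\pE$ has degree $2p$, satisfies $\norm x^2=1$, and has $\norm{\pE x^{\otimes p}}_{\max}\le\beta^p$. This set is of the form required in Theorem~\ref{thm:sos}, and $D_{X^*}=2\lambda^2d$ on it. By Lemma~\ref{lem:tensor}, the supremum in \eqref{eq:offset} is at most
\[
\sup_{0\le d\le2}\Big(2\tau\lambda\bm A\sqrt d-\lambda^2d+(2\tau\lambda\bm B-\lambda^2)d\Big)
\le\tau^2\bm A^2+2\tau^2\bm B^2\,\mathbf 1_{[2\tau\bm B>\lambda]}\,.
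\]
Take $C_p=128C_0K_p$, so that $\lambda\ge4\tau K_pn^{p/4}$. Then
\[
\E\,\bm B^2\mathbf 1_{[2\tau\bm B>\lambda]}\le(2\tau/\lambda)^{2n-2}\,\E\bm B^{2n}\le K_p^2n^{p/2}4^{1-n}=O_p(1)\,.
\]
So \eqref{eq:offset} holds with $R=O_p(\sigma^2n)$. Theorem~\ref{thm:sos} with $\delta=2^{-n}$ gives $\hat X$ with $\norm{\hat X-\lambda v^{\otimes p}}^2\le O_p(\sigma^2n+b\sigma\eps n^p)$. Lemma~\ref{lem:rounding} turns $\hat X$ into $\hat v$.
\end{proof}

\subsection{Sparse PCA}\label{sec:sparse}

The certifier guesses a few coordinates of the support, keeps the coordinates that correlate with them, and bounds what remains spectrally. For recovery, this idea is due to Alon, Krivelevich and Sudakov \cite{AKS98}, and Novikov \cite{Nov23} brought it to sparse PCA. We use it to bound all sparse bilinear forms at once.

\begin{lemma}\label{lem:sparse}
Let $0<\eta<1$ and let $t$ be an integer with $\eta^{-2}\le t\le k\le n$. Given $W\in\{\pm1\}^{n\times n}$, one can compute in time $n^{O(t)}$ a number $B(W)$ such that $x^\top Wy\le B(W)$ for all $k$-sparse $x,y\in[-1,1]^n$. For uniform $\bm W$,
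\[
\E B(\bm W)\le4\eta k^2+2tk+O\Big(k\sqrt{ne^{-\eta^2t/2}+t\log n}\Big)\,.
\]
\end{lemma}
\begin{proof}
Let $a,a'$ range over the vectors in $\{0,\pm1\}^n$ with exactly $t$ nonzero entries. Put
\[
T(a)=\{j:\abs{(W^\top a)_j}>\eta t\}\,,\qquad T'(a')=\{i:\abs{(Wa')_i}>\eta t\}\,.
\]
Let $M(a,a')$ be the submatrix of $W$ with rows $T'(a')\setminus\supp a$ and columns $T(a)\setminus\supp a'$. Define $B(W)=4\eta k^2+2tk+k\max_{a,a'}\norm{M(a,a')}_{\rm op}$.

We first show that this is an upper bound. By bilinearity we may assume $x,y\in\{0,\pm1\}^n$. Let $k'=\abs{\supp x}$. If $k'<t$, then $x^\top Wy\le tk$. Otherwise, let $a$ be the restriction of $x$ to a uniform $t$-subset of its support. Then $(W^\top a)_j/t$ has mean $(W^\top x)_j/k'$ and variance at most $1/t\le\eta^2$. So some choice of $a$ satisfies
\[
\sum_{j\in\supp y}\big\lvert(W^\top a)_j/t-(W^\top x)_j/k'\big\rvert\le\eta k\,.
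\]
For this $a$ we get $\sum_{j\in\supp y\setminus T(a)}\abs{(W^\top x)_j}\le2\eta k^2$. Hence $x^\top Wy\le2\eta k^2+x^\top Wy'$, where $y'$ is the restriction of $y$ to $T(a)$.

Apply the same argument to $W^\top$ and the pair $(y',x)$. Either $x^\top Wy'\le tk$ and we are done, or there is $a'$ with $x^\top Wy'\le2\eta k^2+x'^\top Wy'$, where $x'$ is the restriction of $x$ to $T'(a')$. The rows in $\supp a$ and the columns in $\supp a'$ contribute at most $2tk$ to $x'^\top Wy'$. The other entries contribute at most $k\norm{M(a,a')}_{\rm op}$.

Now let $\bm W$ be uniform and fix $a,a'$. The set $T(a)$ depends only on the rows in $\supp a$, and $T'(a')$ depends only on the columns in $\supp a'$. Conditionally on these rows and columns, the entries of $M(a,a')$ are independent uniform signs. By Hoeffding's inequality, $\abs{T(a)}$ and $\abs{T'(a')}$ are binomial with mean at most $2ne^{-\eta^2t/2}$. So by the Chernoff bound and Fact~\ref{fact:opnorm},
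\[
\norm{M(a,a')}_{\rm op}\le O\Big(\sqrt{ne^{-\eta^2t/2}+u}\Big)
\]
with probability at least $1-4e^{-u}$. Take a union bound over the at most $(2n)^{2t}$ pairs and integrate the tail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $b=10^4\lambda/k\ge1$, so that $\sigma\le3b/\alpha$. Let $\Omega$ be the set of matrices $b\,xx^\top$ with $x\in[-1,1]^n$ being $k$-sparse. It contains $X^*$. For a small absolute constant $c_1>0$, put $\eta=c_1\alpha$ and $t=\lceil2\eta^{-2}\log(2+n/(\eta k)^2)\rceil$. Then $t\ge\eta^{-2}$ and $ne^{-\eta^2t/2}\le\eta^2k^2$. If $C$ is large enough in terms of $c_1$, the assumption $k\ge C\alpha^{-3}\log n$ gives $t\le\eta k$ and $t\log n\le\eta^2k^2$. So Lemma~\ref{lem:sparse} and example (a) give a certifier with running time $n^{O(t)}$ and risk $R(\tau)=O(\tau b\eta k^2)$.

Apply Theorem~\ref{thm:main} with $J=0$ and $\delta=n^{-100}$. It yields
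\[
\norm{\hat X-X^*}^2\le O\left(\frac{b^2\eta k^2}\alpha+\frac{b^2(\eps n^2+\log n)}{\alpha^2}\right)\le O(c_1+1/C)\,\lambda^2\,.
\]
For small $c_1$ and large $C$, Lemma~\ref{lem:rounding} completes the proof.
\end{proof}

\section{Optimality of the corruption term}\label{sec:lower}

We use a standard two-point argument (compare \cite{CGR18}). Given a noise law $\nu$ on $\R$, let $\mathrm{tv}_\nu(s)$ be the total variation distance between $\nu$ and its shift by $s$.

\begin{lemma}\label{lem:lower}
Let the noise have independent entries with law $\nu$, and let $X,X'\in\Omega$ satisfy $\sum_i\mathrm{tv}_\nu(X_i-X_i')\le\eps m/5$. Then for every estimator there are $X^*\in\{X,X'\}$ and an adversary such that $\norm{\hat X-X^*}\ge\norm{X-X'}/2$ with probability at least $2/5$.
\end{lemma}
\begin{proof}
Couple the observations $\bm Y$ and $\bm Y'$ of $X$ and $X'$ optimally in each coordinate. By Markov's inequality, they differ in at most $\eps m$ entries with probability at least $4/5$. If the signal is $X'$, the adversary does nothing. If it is $X$, the adversary samples $\bm Y'$ given $\bm Y$, and presents $\bm Y'$ when the budget allows. So with probability at least $4/5$ the estimator gets the same input in both cases, and its output is then at distance at least $\norm{X-X'}/2$ from one of the two signals.
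\end{proof}

Let $\alpha\le1/2$. We use two noise laws that are allowed in Model~\ref{model:main}.

The first, for $\zeta>0$, is the Gaussian law with standard deviation $\zeta/(2\alpha)$. By concavity of the Gaussian distribution function on $[0,1]$, it gives mass at least $2\alpha\cdot0.68\ge\alpha$ to $[-\zeta,\zeta]$. It has $\mathrm{tv}_\nu(s)\le2\alpha\abs s/(\sqrt{2\pi}\zeta)$, so Lemma~\ref{lem:lower} applies whenever
\begin{equation}\label{eq:l1}
\norm{X-X'}_1\le\frac{\zeta\eps m}{4\alpha}\,.
\end{equation}
The second is the uniform law on $\{-Lb,\dots,-b,0,b,\dots,Lb\}$, where $2L+1$ is the largest odd integer not exceeding $1/\alpha$. It has $\mathrm{tv}_\nu(b)=1/(2L+1)\le3\alpha$.

\paragraph{The meta-theorems.}
Use the first law if $b\le\zeta$ and the second otherwise. In both cases $\mathrm{tv}_\nu(b)\le9b/\sigma$. Let $X=0$, and let $X'$ be $b$ times the indicator of $\lfloor\sigma\eps m/(45b)\rfloor$ coordinates, assuming that this number lies between $1$ and $m$. By Lemma~\ref{lem:lower}, every estimator has squared error $\Omega(b\sigma\eps m)$ with constant probability. On the other hand, these signals lie on a line, so \eqref{eq:offset} holds with $R=\tau^2$ for the segment between them. Thus the term $b\sigma\eps m$ in Theorem~\ref{thm:sos}, and in Theorem~\ref{thm:main} with the largest $J$, cannot be improved by more than a constant factor.

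\paragraph{Tensor PCA.}
Let $n$ be even and let $v,v'\in\{\pm1/\sqrt n\}^n$ be orthogonal. Then $\norm{\lambda v^{\otimes p}-\lambda v'^{\otimes p}}_1\le2\lambda n^{p/2}$. So \eqref{eq:l1} holds once $\eps n^p\ge8\alpha\lambda n^{p/2}$, and the adversary can make the two inputs coincide with probability $4/5$. No unit vector has absolute correlation $0.99$ with both $v$ and $v'$. For $\lambda=\Theta_p(n^{p/4}/\alpha)$, it follows that $O_p(n^{3p/4})$ corruptions make recovery impossible.

\appendix

\section{Additional tools}\label{sec:tools}

\begin{lemma}[Rounding]\label{lem:rounding}
Let $v\in\R^n$ be a unit vector, $\lambda>0$ and $\hat X\in(\R^n)^{\otimes p}$. Let $\hat v$ be a top left singular vector of $\hat X$ viewed as an $n\times n^{p-1}$ matrix. Then
$1-\iprod{v,\hat v}^2\le4\norm{\hat X-\lambda v^{\otimes p}}^2/\lambda^2$.
\end{lemma}
\begin{proof}
View $X^*=\lambda v^{\otimes p}$ as a matrix in the same way. The matrix $X'=\hat v\hat v^\top\hat X$ is a best rank-one approximation of $\hat X$, so $\norm{X'-X^*}\le2\norm{\hat X-X^*}$. Multiplying $X'-X^*$ on the left by $\mathrm{Id}-\hat v\hat v^\top$ does not increase its norm, and gives a matrix of norm $\lambda(1-\iprod{v,\hat v}^2)^{1/2}$.
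\end{proof}

For odd $p$ one can choose the sign of $\hat v$ so that $\iprod{\hat X,\hat v^{\otimes p}}\ge0$. Then $\iprod{v,\hat v}^p\ge-\norm{\hat X-X^*}/\lambda$, so the sign is correct once the relative error is small enough in terms of $p$.

Bounds like the next one, with no logarithmic factor, are known; see \cite[Section 16]{Pis12}, which builds on work of Haagerup and Thorbj{\o}rnsen, and \cite{BLNvH25}. We include a proof of the moment form that we need.

\begin{lemma}\label{lem:chaos}
Let $\bm M_1,\dots,\bm M_n$ be independent $d\times d$ standard Gaussian matrices, and let $\bm H=\sum_i(\bm M_i\otimes\bm M_i-\E\,\bm M_i\otimes\bm M_i)$. Then $(\E\norm{\bm H}_{\rm op}^{2d})^{1/(2d)}=O(d\sqrt n)$.
\end{lemma}
\begin{proof}
Let $\bm M_i'$ be independent copies of the $\bm M_i$. The matrices $\bm U_i=(\bm M_i+\bm M_i')/\sqrt2$ and $\bm V_i=(\bm M_i-\bm M_i')/\sqrt2$ are independent and standard Gaussian, and
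\[
\bm M_i\otimes\bm M_i-\bm M_i'\otimes\bm M_i'=\bm U_i\otimes\bm V_i+\bm V_i\otimes\bm U_i\,.
\]
By Jensen's inequality and the triangle inequality, it suffices to prove the bound for $\bm G=\sum_i\bm U_i\otimes\bm V_i$ in place of $\bm H$.

For $\iota\in[n]^{2d}$ let $\omega(\iota)=\E\Tr(\bm U_{\iota_1}\bm U_{\iota_2}^\top\cdots\bm U_{\iota_{2d-1}}\bm U_{\iota_{2d}}^\top)$, and let $\omega_0=\E\Tr(\bm U_1\bm U_1^\top)^d$. By Wick's formula, $\omega_0$ is a sum of nonnegative terms indexed by the pairings of $[2d]$, and $\omega(\iota)$ is the sum of the terms whose pairing matches only equal indices. Hence $0\le\omega(\iota)\le\omega_0$. Also $\sum_\iota\omega(\iota)=n^d\omega_0$, because $\sum_i\bm U_i$ has the law of $\sqrt n\,\bm U_1$. Therefore
\[
\E\norm{\bm G}_{\rm op}^{2d}\le\E\Tr(\bm G\bm G^\top)^d=\sum_\iota\omega(\iota)^2\le n^d\omega_0^2\le n^d\big(d\,\E\norm{\bm U_1}_{\rm op}^{2d}\big)^2\,.
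\]
Take $2d$-th roots and apply Fact~\ref{fact:opnorm}.
\end{proof}

\end{document}
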